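# A Note on the Glauber Dynamics for Independent Sets: A Short Proof for λ < 2/(Δ−2)

Claude

*Autonomous unpublished manuscript*

MR Subject Classifications: 68W20, 60J10

**Abstract**

Vigoda showed that the Glauber dynamics for independent sets with fugacity $\lambda$ has mixing time $O(n\log n)$ on every $n$-vertex graph of maximum degree $\Delta$, provided $\lambda<\frac{2}{\Delta-2}$. We give a short, self-contained proof with the same contraction rate. All copies of the chain are trapped between two sets, and the drift of an explicit potential for this pair is computed exactly. The argument needs no path coupling and no separate treatment of triangles.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. The hard-core model with fugacity $\lambda>0$ is the distribution $\mu$ on the independent sets of $G$ in which $\mu(\sigma)$ is proportional to $\lambda^{|\sigma|}$. The *Glauber dynamics* samples from $\mu$ by updating one random vertex at a time, and the question is how many updates are needed.

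For $\lambda<\frac{2}{\Delta-2}$, the answer $O(n\log n)$ is due to Luby and Vigoda [10] for triangle-free graphs and to Vigoda [11] for all graphs. Vigoda's proof applies path coupling [1] to a weighted shortest-path metric. It follows the moves within distance two of a disagreement and keeps account of triangles. Dyer and Greenhill [5] reached the same range of $\lambda$ for a chain with an additional swap move, and Huber [8] reproved their result with a bounding chain. Those arguments rely on the swap, and transferring them to the Glauber dynamics by comparison loses the $O(n\log n)$ bound.

Optimal mixing is now known for all $\lambda$ bounded away from, and below, the larger threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$, by much longer arguments based on spectral independence [2, 3, 4]. Göbel et al. [6] recently gave a short proof of a spectral gap bound. On regular bipartite graphs it requires $\lambda<\frac1{\Delta-1}$, and the resulting mixing bound is at least quadratic in $n$.

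This note proves Vigoda's theorem by one counting identity, equation (5) below. Two ingredients are borrowed. The pair of trapping sets is the anti-monotone construction of Kendall [9] and Häggström and Nelander [7], and the weights in our potential come from the metric of [10, 11]. Our contribution is to combine them so that a symmetry cancels the only complicated term in the drift.

We now define the chain. For $S\subseteq V$, let $\Gamma(S)$ be the set of vertices having a neighbor in $S$; this set may intersect $S$. Put $p=\frac{\lambda}{1+\lambda}$. One step from $\sigma\subseteq V$ is as follows.

- Pick $v\in V$ uniformly.
- With probability $p$, make an *insertion move*: put $v$ into $\sigma$ if $v\notin\Gamma(\sigma)$, and do nothing otherwise.
- With probability $1-p$, make a *deletion move*: replace $\sigma$ by $\sigma\setminus\{v\}$.

These moves preserve independence, and $\mu$ is stationary by detailed balance. As in [11], the initial set may be any subset of $V$. Write $P$ for the transition matrix.

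**Theorem 1** *Let $G$ be any graph with $n$ vertices and maximum degree $\Delta$. Suppose that $\lambda>0$ and $\lambda(\Delta-2)<2$, and set*

$$\gamma=\frac{2-\lambda(\Delta-2)}{(1+\lambda)(2+\lambda\Delta)}.$$

*Then for every $\sigma\subseteq V$ and $t\ge0$,*

$$d_{TV}(P^t(\sigma,\cdot),\mu)\le\Big(1+\frac\lambda2\Big)\,n\,e^{-\gamma t/n}.$$

*In particular, $T_{mix}\le\big\lceil\frac n\gamma\log\big(en(1+\frac\lambda2)\big)\big\rceil$, which is $O(n\log n)$ for fixed $\lambda$ and $\Delta$.*

The factor $n/\gamma$ is the same as in the explicit bound of [11], and for $\Delta\ge3$ the logarithm is slightly smaller. If $\Delta\ge3$ and $\lambda\le(1-\delta)\frac2{\Delta-2}$ with $\delta>0$, then $\gamma\ge\delta/12$, so the bound is also uniform in $\Delta$.

## 2 Background

The variation distance between two distributions is $d_{TV}(\nu,\nu')=\max_A|\nu(A)-\nu'(A)|$. The mixing time $T_{mix}$ is the least $t$ such that $d_{TV}(P^t(\sigma,\cdot),\mu)\le1/e$ for every $\sigma$. We use the coupling inequality: the variation distance between the laws of two jointly defined random variables is at most the probability that they differ.

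Run all copies of the dynamics with the same vertices and the same move types. Following [7, 9], use these choices also to drive a lower set $L_t$ and an upper set $U_t$, starting from $L_0=\emptyset$ and $U_0=V$.

- An insertion move at $v$ puts $v$ into $L_t$ if $v\notin\Gamma(U_t)$, and puts $v$ into $U_t$ if $v\notin\Gamma(L_t)$. Both tests refer to the sets before the move.
- A deletion move at $v$ removes $v$ from both sets.

Two properties hold at all times.

**(a)** Every copy $\sigma_t$ of the dynamics satisfies $L_t\subseteq\sigma_t\subseteq U_t$.

**(b)** No edge joins a vertex of $L_t$ to a vertex of $U_t$.

Both hold at time $0$ and survive deletions. Insertions preserve (a) because $\Gamma(L_t)\subseteq\Gamma(\sigma_t)\subseteq\Gamma(U_t)$. They preserve (b) because a vertex enters one of the two sets only if it has no neighbor in the other.

Applying (a) to a copy started at $\sigma$ and a copy started from $\mu$ gives

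$$d_{TV}(P^t(\sigma,\cdot),\mu)\le\Pr[L_t\ne U_t].\tag{1}$$

## 3 Analysis

For $S\subseteq V$, let $\deg_S(w)$ be the number of neighbors of $w$ in $S$, and let $\Gamma_1(S)=\{w\in V:\deg_S(w)=1\}$. Define

$$\varphi(S)=2|S|+\lambda|\Gamma(S)|,\qquad \Phi_t=\varphi(U_t)-\varphi(L_t),\qquad D_t=U_t\setminus L_t.$$

Since $L_t\subseteq U_t$ and $\Gamma(U_t)=\Gamma(L_t)\cup\Gamma(D_t)$, we have

$$2|D_t|\le\Phi_t\le(2+\lambda\Delta)|D_t|.\tag{2}$$

The link with [10, 11] is the following. If $v\notin\sigma\cup\Gamma(\sigma)$ has degree $\Delta$, then $\varphi(\sigma\cup\{v\})-\varphi(\sigma)$ is a constant multiple of the distance that [11] assigns to the pair $\sigma,\sigma\cup\{v\}$. We use $\varphi$ directly on a nested pair of sets, so no metric has to be built from these increments.

**Proof of Theorem 1:**

Condition on $(L_t,U_t)=(L,U)$, and write $D=U\setminus L$. The two sets obey the same rule with their roles exchanged. So let $(S,T)$ be either $(L,U)$ or $(U,L)$, and let $S'$ be the value of $S$ after one step.

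*The change in $|S|$:*

By (b), $S$ is disjoint from $\Gamma(T)$. Hence exactly $n-|\Gamma(T)|-|S|$ insertion moves enlarge $S$, while $|S|$ deletion moves shrink it. Therefore

$$n\,E\big[|S'|-|S|\big]=p\big(n-|\Gamma(T)|\big)-|S|.\tag{3}$$

*The change in $|\Gamma(S)|$:*

An insertion move at $v$ brings a new vertex $w$ into $\Gamma(S)$ exactly when

$$vw\in E,\qquad v\notin\Gamma(T),\qquad w\notin\Gamma(S).$$

Let $M$ be the number of such ordered pairs $(v,w)$. Exchanging $v$ and $w$ shows that **$M$ is the same for $(S,T)=(L,U)$ as for $(S,T)=(U,L)$.** A deletion move at $v$ takes $w$ out of $\Gamma(S)$ exactly when $v$ is the only neighbor of $w$ in $S$. Therefore

$$n\,E\big[|\Gamma(S')|-|\Gamma(S)|\big]=pM-(1-p)|\Gamma_1(S)|.\tag{4}$$

*The change in $\Phi$:*

Since $\lambda(1-p)=p$, equations (3) and (4) give

$$n\,E[\varphi(S')-\varphi(S)]=2pn+\lambda pM-2|S|-2p|\Gamma(T)|-p|\Gamma_1(S)|.$$

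Subtract the equation for $S=L$ from the equation for $S=U$. The first two terms on the right cancel, leaving

$$n\,E[\Phi_{t+1}-\Phi_t]=-2|D|+p\big(2|\Gamma(U)|-|\Gamma_1(U)|\big)-p\big(2|\Gamma(L)|-|\Gamma_1(L)|\big).$$

Each vertex $w$ contributes $\min\{2,\deg_S(w)\}$ to $2|\Gamma(S)|-|\Gamma_1(S)|$. Thus

$$n\,E[\Phi_{t+1}-\Phi_t]=-2|D|+p\sum_{w\in V}\Big(\min\{2,\deg_U(w)\}-\min\{2,\deg_L(w)\}\Big).\tag{5}$$

The summand is at most $\deg_D(w)$, and $\sum_w\deg_D(w)\le\Delta|D|$. Hence

$$n\,E[\Phi_{t+1}-\Phi_t]\le-(2-p\Delta)|D|.\tag{6}$$

Now $2-p\Delta=\gamma(2+\lambda\Delta)>0$, so by (2) the right side of (6) is at most $-\gamma\Phi_t$. Removing the conditioning and iterating from $\Phi_0\le(2+\lambda)n$, we obtain $E[\Phi_t]\le(2+\lambda)ne^{-\gamma t/n}$. By (2) again,

$$\Pr[L_t\ne U_t]\le E|D_t|\le\tfrac12E[\Phi_t]\le\Big(1+\frac\lambda2\Big)ne^{-\gamma t/n},$$

and the theorem follows from (1). ∎

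**Remark:**

The path coupling proof in [11] does not immediately cover the endpoint $\lambda=\frac2{\Delta-2}$, where $\Delta\ge3$. The results of [2, 3, 4] give $O(n\log n)$ there. Inequality (6) holds for every $\lambda$, and it gives $O(n^2)$ at the endpoint by a standard martingale argument, as follows. (Huber [8] notes the analogous bound for the swap chain.)

At the endpoint we have $\lambda\le2$ and $\lambda\Delta\le6$. By (6), $\Phi_t$ is a supermartingale with values in $[0,4n]$. Let $f(x)=x\log(4en/x)$, with $f(0)=0$. This function is increasing and concave on $[0,4n]$, with $f''(x)=-1/x$ and $f(4n)=4n$.

Suppose $\Phi_t=x>0$. With probability $(1-p)|D_t|/n\ge x/(24n)$, the next move deletes a vertex of $D_t$, which lowers $\Phi$ by at least $2$. On $[0,x-2]$, the function $f$ lies at least $2/x$ below its tangent at $x$. Hence $f(\Phi_t)$ decreases in expectation by at least $1/(12n)$.

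Once $L_t=U_t$, the two sets remain equal. So $\Pr[L_t\ne U_t]$ is non-increasing in $t$, and summing the expected decreases gives $\sum_t\Pr[L_t\ne U_t]\le48n^2$. By (1), $T_{mix}\le\lceil48en^2\rceil$.

## References

[1] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science*, pages 223–231, 1997.

[2] X. Chen, W. Feng, Y. Yin, and X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. In *63rd Annual Symposium on Foundations of Computer Science*, 2022.

[3] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *63rd Annual Symposium on Foundations of Computer Science*, 2022.

[4] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *53rd Annual Symposium on Theory of Computing*, pages 1537–1550, 2021.

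[5] M. Dyer and C. Greenhill. On Markov chains for independent sets. *Journal of Algorithms*, 35(1):17–49, 2000.

[6] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

[7] O. Häggström and K. Nelander. Exact sampling from anti-monotone systems. *Statistica Neerlandica*, 52(3):360–380, 1998.

[8] M. Huber. Perfect sampling using bounding chains. *Annals of Applied Probability*, 14(2):734–753, 2004.

[9] W. S. Kendall. Perfect simulation for the area-interaction point process. In *Probability Towards 2000*, pages 218–234. Springer, 1998.

[10] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures & Algorithms*, 15(3–4):229–241, 1999.

[11] E. Vigoda. A note on the Glauber dynamics for sampling independent sets. *Electronic Journal of Combinatorics*, 8(1):R8, 2001.
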